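# Progressive Hiding with an Optimal Guarantee in the Original Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that learns a game with open cards must eventually play it with hidden ones. Progressive hiding, due to Heymann and Lanctot, runs counterfactual regret minimization on a relaxation with perfect recall. It bounds the regret in a penalized auxiliary game by a sum of local regrets, but this does not control the payoff in the original game. Under the same hypothesis, we change the penalty and the projector so that a sum of local regrets bounds an approximate regret in the original game, against every implementable policy. The algorithm runs in polynomial time, and its approximation factor is explicit and NP-hard to improve. When one agent knows the state and influences $d\ge1$ observations of its partner, the factor has order $1/d$, whatever the numbers of states and actions. We also determine the optimal factor when a short hint remains visible. In the setting above, $\log_2 d+\log_2\ln T+O(1)$ bits per round give vanishing ordinary regret over $T$ rounds.

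## 1 Introduction

This paper determines how much of what is learned under information relaxation can be kept once the information is hidden again.

Counterfactual regret minimization (CFR) [2] reduces learning in a sequential game to small learning problems, one per information set. It relies on perfect recall. A team whose members hold private information lacks this property, and finding an optimal policy then becomes NP-hard [3].

Heymann and Lanctot [1] restore perfect recall by giving the team extra information and penalizing its use. Their main result [1, Theorem 2] is the inequality
$$R^T\le\sum_{i}\sum_{g}R^{T,+}_{loc}(i,g),$$
where $R^T$ is the regret for the penalized payoff. They identify the local nature of this regret as the main limitation of the method, and leave the choice of the penalty parameter open. Indeed, $R^T$ can be nonpositive while the output earns an arbitrarily small fraction of the optimum (Proposition 3).

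Our approach can be pictured as follows. A teacher who sees the cards is partnered with a pupil who does not. If the teacher knows how the pupil will react in every situation, she can steer the game toward a situation where that reaction is the right one. The pupil then appears to use information that he never received. We penalize only the use of information that exceeds a budget for such steering, and our projector carries the steering out.

### 1.1 Contribution

Our main result, Theorem 2, holds for every game with rewards in $[0,1]$ and every relaxation with perfect recall. It states that
$$\max_{\pi\text{ implementable}}\ \frac1T\sum_{t=1}^T\Big(u_t(\pi)-\frac1{\Gamma}\,\mathbb E\,u_t(\pi^t)\Big)\le\sum_g R^{T,+}_{loc}(g).$$
Here $u_t$ is the original payoff, the policies $\pi^t$ are implementable, and $\Gamma$ depends only on the information structure. There is no penalty parameter to tune. If the original game has perfect recall, then $\Gamma=1$.

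The theorem also covers every intermediate degree of hiding, in which the team may still receive a hint with $J$ possible values. Theorem 3 shows that the resulting factor $\Gamma_J$ is the best possible in polynomial time, for all values of its parameters, unless NP = RP.

Section 2 sets up the notation and Section 3 reviews earlier work. Section 4 constructs the penalty and the projector. Section 5 combines them with regret minimization and states the main results. Section 6 gives examples and Section 7 discusses limitations. All proofs are in the appendix.

## 2 Preliminary

### 2.1 Games in Product Form

We use the model of [1]. Nature draws $\omega$ from a finite probability space $\Omega$, and $L$ actions are then taken in $[W]=\{1,\dots,W\}$. Histories belong to $\mathbb H=\Omega\times[W]^L$, and we measure size by $N=L|\mathbb H|$. The information $\mathcal X_i(h)$ available at stage $i$ depends only on $\omega$ and the earlier actions. It determines the legal actions.

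The player of interest, called the **team**, owns the stages $I_p$ and has reward $r:\mathbb H\to[0,1]$. A policy is **implementable** if its action distribution at stage $i$ depends only on $\mathcal X_i(h)$. Such policies form the set $\Lambda$.

An information map has **perfect recall** on a set of stages if, for $i<j$ in that set, its value at $j$ determines both its value at $i$ and the action $h_i$. A **relaxation** is an information map $\tilde{\mathcal X}$ such that $\tilde{\mathcal X}_i$ determines $\mathcal X_i$. It induces a policy set $\tilde\Lambda\supset\Lambda$.

As in [1, Theorem 2], we assume throughout that $\tilde{\mathcal X}$ has perfect recall on $I_p$. Recording all the team's observations and actions always gives such a relaxation.

### 2.2 Scenarios

Write $h=(\sigma,a)$, where $a$ lists the team's actions and $\sigma$ lists the moves of Nature and of the other players. Identify $\sigma$ and $\sigma'$ when $\tilde{\mathcal X}_i(\sigma,\cdot)=\tilde{\mathcal X}_i(\sigma',\cdot)$ for all $i\in I_p$. A **scenario** $s$ is an equivalence class, and a **line** of $s$ is a sequence $a$ that is legal in $s$. Each $\mu\in\tilde\Lambda$ defines a probability distribution on the lines of $s$:
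$$z_\mu(s,a)=\prod_{i\in I_p}\mu_i\big(a_i\mid\tilde{\mathcal X}_i(s,a)\big).$$

In round $t$, the other players use an arbitrary profile $\mu^t_{-p}$. It may depend on earlier rounds, and it is revealed after the round. Let $\rho_t(s,a)\in[0,1]$ be the expectation of $r\cdot\mathbf 1[\sigma\in s]$ when the team's actions are fixed to $a$. The original payoff is
$$u_t(\mu)=\sum_{s,a}z_\mu(s,a)\,\rho_t(s,a).$$

A **$J$-hinted policy** $\pi$ consists of $J$ deterministic implementable policies and a map from scenarios to $[J]$. This map gives the hint, which is announced before play and tells the team which policy to use. We write $a_\pi(s)$ for the resulting line, so that $u_t(\pi)=\sum_s\rho_t(s,a_\pi(s))$.

For $J=1$, a hinted policy is simply a deterministic implementable policy. Whenever we take $J\ge2$, we assume that $\omega$ determines the scenario. This is automatic in same payoff games, where the team is the only player.

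### 2.3 Counterfactual Regret Minimization

A map with perfect recall on a set of stages defines a tree. Its information sets $g$ are the values of the map, tagged with their stage. Its **nodes** are a root $\emptyset$ and the pairs $(g,b)$ with $b$ legal at $g$. Each $g$ determines the preceding node $\mathrm{pa}(g)$. A policy $\nu$ on the tree has reach weights
$$y_\nu(\emptyset)=1,\qquad y_\nu(g,b)=y_\nu(\mathrm{pa}(g))\,\nu(b\mid g).$$

Given rewards $w^t$ on the non-root nodes and policies $\nu^t$, define local reward vectors from the bottom up:
$$\theta^t_g(b)=w^t(g,b)+\sum_{g':\,\mathrm{pa}(g')=(g,b)}\langle\theta^t_{g'},\nu^t(g')\rangle.\tag{1}$$
Let $R^{T,+}_{loc}(g)$ be the positive part of $\max_b\frac1T\sum_t\big(\theta^t_g(b)-\langle\theta^t_g,\nu^t(g)\rangle\big)$.

**Proposition 1** (CFR [2]). *For every policy $\nu$ on the tree,*
$$\frac1T\sum_t\langle w^t,y_\nu-y_{\nu^t}\rangle\le\sum_gR^{T,+}_{loc}(g).$$

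### 2.4 Follower, Leader and Hiding Factor

Choose a nonempty set $F=\{i_1<\dots<i_n\}\subset I_p$ on which the original map $\mathcal X$ has perfect recall. These stages belong to the **follower**. The team's other stages belong to the **leader**, who may consist of several agents and need not have any recall.

Choose also a **signal**: a function $c$ of the scenario such that $\mathcal X_i(s,a)$ determines $c(s)$ at every leader stage. Both choices are possible in every game, since $F$ may be a singleton and $c$ may be constant.

Let $V_j$ be the set of nodes at level $j$ of the follower's tree, and let $V=V_1\cup\dots\cup V_n$. A line visits the nodes $v_j(s,a)=(\mathcal X_{i_j}(s,a),a_{i_j})$, with $v_0(s,a)=\emptyset$. We fix positive integers $k,M_1,\dots,M_n$ such that:

- at most $k$ scenarios share a value of $c$;
- once $s$ and $v_{j-1}(s,a)$ are fixed, $\mathcal X_{i_j}(s,a)$ takes at most $M_j$ values.

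Thus $k$ measures what the leader does not know, and $M_j$ measures her influence on the follower's $j$-th observation. Let $d$ be the number of indices $j$ with $M_j>1$. Set
$$\phi_M(x)=1-\Big(1-\frac xM\Big)^M,\qquad \alpha=\phi_{M_1}\circ\dots\circ\phi_{M_n}(1).$$
The number $\alpha$ is the probability that a branching process with offspring laws $\mathrm{Bin}(M_j,1/M_j)$ survives $n$ generations. The **hiding factor** is
$$\Gamma_J=\frac1k\,\mathbb E\min\{k,\mathrm{Bin}(J,\alpha)\}.$$

In particular, $\Gamma_1=\alpha/k$, and $\Gamma_J=1-(1-\alpha)^J$ when $k=1$. If $\mathcal X$ has perfect recall on $I_p$, we may take $F=I_p$, $c(s)=s$ and $k=M_j=1$, so that $\Gamma_1=1$.

**Proposition 2.** *We have $\frac1{d+1}\le\alpha\le\frac4{d+4}$. Let $0<\varepsilon\le\frac12$. If $J\alpha\ge2k+8\ln\frac1\varepsilon$, then $\Gamma_J\ge1-\varepsilon$. Conversely, if $d\ge1$ and $\Gamma_J\ge1-\varepsilon$, then $J\alpha\ge\frac14\big(k+\ln\frac1\varepsilon\big)$.*

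## 3 Related Works

We connect learning without perfect recall to rounding methods for covering problems.

CFR keeps its guarantee in well-formed games [4], where the forgotten information is essentially irrelevant. In general games, the team belief DAG [5] allows exact regret minimization, but its size is exponential in a measure of the information asymmetry within the team. That measure can grow with the number of private states even when $k=d=1$. First-order methods [6] scale well, but they target stationary points.

Progressive hiding descends from progressive hedging [7]. The principle that a penalty should not charge implementable policies comes from information relaxation duality [8]. Combining regret minimizers through penalized constraints is also known [9].

The case $n=k=J=1$ is a coverage problem. Its factors $1-1/e$ and $\phi_M(1)$ are classical [10, 11]. The factor $1-1/e$ also governs channel coding [12] and online learning in one-step assistance games [13]. On trees, Garg, Konjevod and Ravi [14] round capacitated flows with a loss proportional to the depth. Halperin and Krauthgamer [15] prove hardness for the group Steiner problem by a recursive construction.

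Our projector combines this kind of tree rounding with the fair contention resolution of Feige and Vondrák [16]. Using a hint to point to one of several shared samples is a standard device in communication complexity [17]. Our lower bound iterates Feige's coverage gadget [10]. Approximate regret is studied in [18], through a general reduction that does not decompose over information sets.

To our knowledge, the exact threshold $\Gamma_J$ for multistage teams is new even as an offline result, as is its attainment by local regret minimizers.

## 4 Information Relaxation

In [1], a policy $\mu$ pays $\lambda^t\|\mu_i-\mathrm{Proj}(\mu^t)_i\|^2$ at each stage. The projector $\mathrm{Proj}$ takes the conditional expectation given $\mathcal X_i$. The next proposition shows that low regret for this criterion does not give any constant fraction of the optimum.

In the **guessing game**, Alice sees a uniform $\omega\in[W]$ and sends a message in $[W]$. Bob sees only the message, and the team wins if he names $\omega$. The relaxation also shows $\omega$ to Bob.

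**Proposition 3.** *In the guessing game, for any parameters $\lambda^t\ge0$, some sequence of relaxed policies has auxiliary regret $R^T\le0$ in the sense of [1], while each of its projections earns $1/W$. The optimal implementable policy earns $1$.*

We replace the projected policy in the penalty by an **anchor** $\gamma$, which is a policy on the follower's tree. For $\mu\in\tilde\Lambda$ and $v\in V_j$, define the flow
$$f_\mu(s,v)=\sum_{a:\,v_j(s,a)=v}z_\mu(s,a).$$
However the leader plays, a follower who uses $\gamma$ visits $v$ with probability at most $y_\gamma(v)$. We therefore charge only the excess flow:
$$\varrho_t(\mu,\gamma)=u_t(\mu)-\sum_s\lambda^t(s)\sum_{v\in V}\big(f_\mu(s,v)-y_\gamma(v)\big)_+,\qquad\lambda^t(s)=\max_a\rho_t(s,a).\tag{2}$$

This penalty pays for removing the excess. Define the **trimmed weights**
$$z'(s,a)=z_\mu(s,a)\,\min\Big\{1,\ \min_j\frac{y_\gamma(v_j(s,a))}{f_\mu(s,v_j(s,a))}\Big\},$$
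with $z'(s,a)=0$ when $z_\mu(s,a)=0$. Let $f'$ be the corresponding flow.

**Proposition 4.** *We have $f'(s,v)\le y_\gamma(v)$ for all $s$ and $v$, and*
$$\sum_{s,a}z'(s,a)\rho_t(s,a)\ge\varrho_t(\mu,\gamma).$$

The new projector draws the follower's reactions in advance from $\gamma$. It then selects, for the leader, a line that agrees with them. Running times below count arithmetic operations and biased coin flips.

**Theorem 1.** *Given $\mu\in\tilde\Lambda$, an anchor $\gamma$ and $J\ge1$, one can sample a $J$-hinted policy $\pi\sim\mathrm{Proj}_J(\mu,\gamma)$ such that*
$$\Pr[a_\pi(s)=a]\ge\Gamma_J\,z'(s,a)\qquad\text{for all }s,a.$$
*Sampling takes time polynomial in $N$ and $J$. It uses neither the rewards nor the other players' policies.*

## 5 Progressive Hiding with Steering

### 5.1 Algorithm

We keep a local learner at every information set of two trees. The relaxed tree, defined by $\tilde{\mathcal X}$ on $I_p$, produces $\mu^t$. The follower's tree produces $\gamma^t$. The two interact through the **tolls**
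$$\xi^t(s,v)=\lambda^t(s)\,\mathbf 1\big[f_{\mu^t}(s,v)>y_{\gamma^t}(v)\big].$$
A last-level node $\tilde v$ of the relaxed tree and a node $v\in V$ receive the rewards
$$\tilde w^t(\tilde v)=\sum_{(s,a)\text{ ending at }\tilde v}\Big(\rho_t(s,a)-\sum_{j=1}^n\xi^t\big(s,v_j(s,a)\big)\Big),\qquad w^t(v)=\sum_s\xi^t(s,v).\tag{3}$$
The other nodes of the relaxed tree receive zero.

> **Algorithm 1: Progressive Hiding with Steering**
>
> For $t=1,\dots,T$:
> 1. Query the local learners to obtain $\mu^t$ and $\gamma^t$.
> 2. Draw and play $\pi^t\sim\mathrm{Proj}_J(\mu^t,\gamma^t)$.
> 3. Observe $\mu^t_{-p}$, then compute the tolls and the rewards (3).
> 4. In both trees, give each learner its vector (1).

**Interpretation of Algorithm 1.** The relaxed learner pays a toll when it asks for a reaction more often than the anchor supplies it. The anchor collects the tolls, and so learns to supply the reactions in demand. With $J=1$, every policy played is implementable. The agents share the draw of step 2 before the round and exchange nothing extra during it.

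### 5.2 Properties

Let $\mathcal R^T=\sum_gR^{T,+}_{loc}(g)$, where the sum runs over both trees.

**Theorem 2.** *Suppose that $\tilde{\mathcal X}$ has perfect recall. For any local learners and any sequence $\mu^t_{-p}$, Algorithm 1 satisfies*
$$\max_{\pi\in\Lambda}\ \frac1T\sum_{t=1}^T\Big(u_t(\pi)-\frac1{\Gamma_J}\,\mathbb E\,u_t(\pi^t)\Big)\le\mathcal R^T,$$
*where each expectation is over the draw of that round. With regret matching as the local learner, $\mathcal R^T\le4N^2\sqrt{W/T}$.*

**Proof Sketch for Theorem 2.** An implementable policy pays no penalty when it is paired with its own anchor. The tolls linearize (2) and split it between the two trees, where Proposition 1 applies. Proposition 4 and Theorem 1 convert the penalized value into original payoff.

Without hints, the team thus secures a fraction at least $1/(k(d+1))$ of the best implementable payoff, up to a vanishing term. A short hint removes the loss.

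**Corollary 1.** *For $T\ge2$ and $J=\lceil(d+1)(2k+8\ln T)\rceil$,*
$$\max_{\pi\in\Lambda}\frac1T\sum_t\big(u_t(\pi)-\mathbb E\,u_t(\pi^t)\big)\le\mathcal R^T+\frac1T.$$

The factor in Theorem 2 cannot be raised by another penalty, projector or learning rule that runs in polynomial time.

**Theorem 3.** *Fix integers $d\ge0$, $M_1,\dots,M_d\ge2$ and $k,J\ge1$. Let $\varepsilon>0$ satisfy $\Gamma_J+\varepsilon<1$. Among same payoff games with parameters $(M_1,\dots,M_d,1)$ and $k$, it is NP-hard to distinguish these two cases:*

1. *some implementable policy earns $1$;*
2. *no $J$-hinted policy earns more than $\Gamma_J+\varepsilon$.*

*Consequently, unless NP = RP, no learner that plays $J$-hinted policies in polynomial time per round can guarantee, on these games, an expected average payoff of*
$$(\Gamma_J+\varepsilon)\max_{\pi\in\Lambda}u(\pi)-\mathrm{poly}(N)\,T^{-\kappa}$$
*for a constant $\kappa>0$.*

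Together with Proposition 2, these theorems determine how much information must stay visible. For $d\ge1$ and $\varepsilon\le\frac12$, a polynomial-time learner can secure a fraction $1-\varepsilon$ of the optimum with a hint of
$$\log_2d+\log_2\big(k+\ln\tfrac1\varepsilon\big)+O(1)$$
bits. Unless NP = RP, this length is optimal up to an additive constant.

## 6 Examples

### 6.1 Guessing Game

Take Bob as the follower, so that $k=1$ and $M_1=W$. Let Alice send a uniform message, let the relaxed Bob name $\omega$, and let the anchor be uniform. Every nonzero flow equals its capacity $1/W$, so the penalty vanishes.

The projector draws a decoding table for Bob. Alice sends a message that decodes to $\omega$ if there is one. This earns $1-(1-1/W)^W$, whereas the conditional expectation of the same relaxed policy earns $1/W$.

### 6.2 Cooperative Matching Pennies and Trade Comm

In Cooperative Matching Pennies [1], take Bob as the follower. Then $k=1$ and $M_1=2$, so $\Gamma_1=3/4$.

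In Trade Comm with $m$ messages, take the second agent as the follower and the first agent's item as the signal. Then $k$ is the number of items and $\Gamma_1=\phi_m(1)/k$.

### 6.3 Dialogues with One Informed Agent

Suppose that Alice knows $\omega$, and that she and Bob alternate public actions for $d$ turns each. The reward is an arbitrary function of $\omega$ and the whole dialogue. Then $k=1$. For $d=1,2,3$, the factor $\Gamma_1$ exceeds $0.63$, $0.46$ and $0.37$. It is always at least $1/(d+1)$, regardless of $|\Omega|$ and $W$.

## 7 Discussion

The hypothesis of [1, Theorem 2] is enough for a global guarantee in the original game. The error term remains a sum of local regrets, and the factor is optimal at every degree of hiding.

**Limitation.** The result concerns a modified algorithm, and Proposition 3 explains why it cannot follow from the auxiliary regret of [1]. The guarantee is multiplicative, so it depends on the zero of the reward scale. Without hints it is weak when $k$ is large, which Theorem 3 shows to be unavoidable in the worst case. We assume full feedback, have not optimized the dependence on $N$, and report no experiments.

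**Further work.** It would be useful to estimate the tolls from sampled play. Another question is which additional structure on the rewards or on Nature's distribution allows a better factor.

## Appendix A. Proofs of the Propositions

**Proof of Proposition 1.** Multiply (1) by $y_\nu(g,b)$ and sum over $(g,b)$. Rearranging gives
$$\sum_gy_\nu(\mathrm{pa}(g))\,\langle\theta^t_g,\nu(g)-\nu^t(g)\rangle=\langle w^t,y_\nu\rangle-\sum_{g:\,\mathrm{pa}(g)=\emptyset}\langle\theta^t_g,\nu^t(g)\rangle.$$
Taking $\nu=\nu^t$ shows that the last sum equals $\langle w^t,y_{\nu^t}\rangle$. Now average over $t$, and use that $y_\nu(\mathrm{pa}(g))$ lies in $[0,1]$ and does not depend on $t$. ∎

**Proof of Proposition 2.** The map $\phi_1$ is the identity. For $M\ge2$ and $0<x\le1$,
$$\frac x{1+x}\le1-e^{-x}\le\phi_M(x)\le\phi_2(x)=x-\frac{x^2}4.$$
Hence $\frac1x+\frac14\le\frac1{\phi_M(x)}\le\frac1x+1$, which gives the bounds on $\alpha$.

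If $J\alpha\ge2k+8\ln\frac1\varepsilon$, the Chernoff bound gives
$$1-\Gamma_J\le\Pr[\mathrm{Bin}(J,\alpha)\le J\alpha/2]\le e^{-J\alpha/8}\le\varepsilon.$$

Conversely, suppose that $d\ge1$ and $\Gamma_J\ge1-\varepsilon$. Since $\Gamma_J\le J\alpha/k$, we have $J\alpha\ge k/2$. Also $\alpha\le\phi_2(1)=3/4$, so $1-\alpha\ge e^{-2\alpha}$. Therefore
$$\varepsilon\ge1-\Gamma_J\ge(1-\alpha)^J\ge e^{-2J\alpha},$$
which gives $J\alpha\ge\frac12\ln\frac1\varepsilon$. Average the two lower bounds. ∎

**Proof of Proposition 3.** Let $\bar x$ be the uniform distribution on $[W]$. Let $x^{t,\omega}$ be the unique maximizer of $x_\omega-\lambda^t\|x-\bar x\|^2$ on the simplex. By symmetry, the maximum value does not depend on $\omega$, and the average of $x^{t,\omega}$ over $\omega$ is $\bar x$.

Under $\mu^t$, let Alice play $\bar x$ and let Bob play $x^{t,\omega}$ after every message. The projection is uniform at both stages, so it earns $1/W$. In the auxiliary game of round $t$, Bob's choice is optimal at every information set, its value does not depend on the message, and Alice pays no penalty. Thus $\mu^t$ maximizes the criterion of round $t$, and $R^T\le0$.

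Sending $\omega$ and repeating the message is implementable and earns $1$. ∎

**Proof of Proposition 4.** If $f_\mu(s,v)>0$, every line through $v$ is scaled by at most $y_\gamma(v)/f_\mu(s,v)$. Hence $f'(s,v)\le y_\gamma(v)$, and this is trivial when $f_\mu(s,v)=0$.

Summing over lines of positive weight, and writing $v_j=v_j(s,a)$, we get
$$\sum_a\big(z_\mu(s,a)-z'(s,a)\big)\le\sum_az_\mu(s,a)\sum_j\Big(1-\frac{y_\gamma(v_j)}{f_\mu(s,v_j)}\Big)_+=\sum_{v\in V}\big(f_\mu(s,v)-y_\gamma(v)\big)_+.$$
Each unit of weight removed in scenario $s$ costs at most $\lambda^t(s)$. Sum over $s$. ∎

## Appendix B. Proof of Theorem 1

The first lemma is the contention resolution rule of [16], with a short proof.

**Lemma 1.** *Let a random set $A$ contain each of at most $M$ candidates $g$ independently with probability $p_g$. Suppose that $0<\bar p=\sum_gp_g\le\beta\le1$. There is a rule that selects at most one element of $A$, such that each $g$ is selected with probability exactly $p_g\,\phi_M(\beta)/\beta$.*

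*Proof.* Independently of $A$, draw a referee $g'$ with probability $p_{g'}/\bar p$. If $A\setminus\{g'\}$ is nonempty, choose the winner uniformly in it. If $A=\{g'\}$, the referee wins. If $A$ is empty, there is no winner.

For $g\ne g'$,
$$\Pr[\text{referee }g',\ \text{winner }g]=\frac{p_gp_{g'}}{\bar p}\,\mathbb E\,\frac1{1+|A\setminus\{g,g'\}|}.$$
This expression is symmetric in $g$ and $g'$. Therefore
$$\Pr[\text{winner }g]=\Pr[\text{referee }g,\ A\ne\emptyset]=p_g\,\eta,\qquad\eta=\frac{1-\prod_{g'}(1-p_{g'})}{\bar p}.$$

The inequality of arithmetic and geometric means gives $\eta\ge\phi_M(\bar p)/\bar p$. Since $\phi_M$ is concave and vanishes at $0$, this is at least $\phi_M(\beta)/\beta$. Keep the winner with probability $\phi_M(\beta)/(\beta\eta)$. ∎

A **plan** $\tau\sim\gamma$ is obtained by drawing an action $\tau(g)\sim\gamma(g)$ independently at each information set of the follower. A line $a$ of $s$ **agrees** with $\tau$ if $\tau(\mathcal X_i(s,a))=a_i$ for all $i\in F$.

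**Lemma 2.** *Fix a scenario $s$. There is a procedure that, given $\tau\sim\gamma$, returns either nothing or a line that agrees with $\tau$. It returns each line $a$ with probability exactly $\alpha z'(s,a)$.*

*Proof.* Write $y=y_\gamma$ and $f'(v)=f'(s,v)$, and set $f'(\emptyset)=\sum_az'(s,a)$. Then $f'\le y$ at every node, including the root. Let $\beta_n=1$ and $\beta_{j-1}=\phi_{M_j}(\beta_j)$, so that $\beta_0=\alpha$.

By backward induction on the level $j$ of $v$, we define a procedure $\mathrm{Select}(v)$ with three properties:

- It uses only fresh coins and the values of $\tau$ below $v$.
- It returns nothing, or a leaf $\ell\in V_n$ whose path from $v$ follows $\tau$.
- If $f'(v)>0$, it returns each leaf $\ell$ below $v$ with probability $\beta_jf'(\ell)/y(v)$.

If $f'(v)=0$, return nothing. Otherwise, if $v$ is a leaf, return it with probability $f'(v)/y(v)$.

Now let $v$ have level $j-1$ and positive flow. At most $M_j$ information sets $g$ with $\mathrm{pa}(g)=v$ carry positive flow. Each of them calls $\mathrm{Select}(g,\tau(g))$. A leaf $\ell$ of positive flow below $(g,b)$ is returned by this call with probability
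$$\gamma(b\mid g)\,\frac{\beta_jf'(\ell)}{y(g,b)}=\frac{\beta_jf'(\ell)}{y(v)}.$$

The calls are independent, because perfect recall makes their subtrees disjoint. Their success probabilities sum to $\beta_jf'(v)/y(v)\le\beta_j$. Apply Lemma 1 to the set of successful calls, with $\beta=\beta_j$ and $M=M_j$, and return the leaf of the selected call. The rule sees only which calls succeeded. It therefore multiplies the probability of every leaf by $\beta_{j-1}/\beta_j$, which completes the induction.

Finally, run $\mathrm{Select}(\emptyset)$. If it returns $\ell$, draw a line $a$ with $v_n(s,a)=\ell$, with probability $z'(s,a)/f'(\ell)$. ∎

**Construction of the projector.** A **trial** on $s$ runs the procedure of Lemma 2. It returns a line with probability $\alpha m$, where $m=\sum_az'(s,a)\le1$. If a line is returned, we declare $s$ *closed*. Otherwise we declare it closed with probability $(\alpha-\alpha m)/(1-\alpha m)$. Every trial thus closes its scenario with probability exactly $\alpha$.

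Draw independent plans $\tau_1,\dots,\tau_J\sim\gamma$. For each value of the signal, proceed as follows.

1. List its scenarios, and add dummy scenarios with $z'=0$ until there are $k$.
2. Place them in a queue in uniformly random order.
3. For $l=1,\dots,J$, if the queue is nonempty, run a trial on its first scenario with the plan $\tau_l$ and fresh coins. Remove that scenario if it is closed.

The $l$-th policy plays $\tau_l$ at the follower's stages. At a leader stage $i$, it reads the signal from $\mathcal X_i$ and looks up trial $l$ for that signal. If the trial returned a line $a$ and $a_i$ is legal, it plays $a_i$. Otherwise it plays the first legal action. This policy is deterministic and implementable.

The hint for $s$ is the index of the trial that closed $s$, or $1$ if there is none. Each trial visits each node at most once, so the construction takes polynomial time.

**Analysis.** Suppose that trial $l$ on $s$ returned $a$. By induction on the stages, the $l$-th policy produces exactly $a$ in scenario $s$. Indeed, the leader plays $a_i$ by construction, and the follower plays $a_i$ because $a$ agrees with $\tau_l$.

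Given the order of a queue, the number of scenarios closed has the law of $\min\{k,\mathrm{Bin}(J,\alpha)\}$. The position of $s$ is uniform, so $s$ is closed with probability
$$\frac1k\sum_{q=1}^k\Pr[\mathrm{Bin}(J,\alpha)\ge q]=\Gamma_J.$$

Let $P_l$ be the probability that trial $l$ is run on $s$. This event is independent of $\tau_l$ and of the coins of that trial. Hence $\sum_lP_l\,\alpha=\Gamma_J$, and some trial on $s$ returns $a$ with probability
$$\sum_lP_l\,\alpha z'(s,a)=\Gamma_J\,z'(s,a).\qquad∎$$

## Appendix C. Proof of Theorem 2 and Corollary 1

Define
$$\mathcal L_t(\mu,\gamma)=u_t(\mu)-\sum_{s,v}\xi^t(s,v)\big(f_\mu(s,v)-y_\gamma(v)\big).$$
The definition of the tolls gives $\mathcal L_t(\mu^t,\gamma^t)=\varrho_t(\mu^t,\gamma^t)$. By perfect recall of $\tilde{\mathcal X}$, the weight $z_\mu(s,a)$ is the reach weight of the node of the relaxed tree at which $(s,a)$ ends. Thus (3) gives
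$$\mathcal L_t(\mu,\gamma)=\langle\tilde w^t,y_\mu\rangle+\langle w^t,y_\gamma\rangle.$$

The function $\sum_tu_t$ is affine in each local action distribution. It therefore has a deterministic maximizer $\pi$ over $\Lambda$. Let $\pi_F$ be the restriction of $\pi$ to the follower. Both $f_\pi(s,v)$ and $y_{\pi_F}(v)$ belong to $\{0,1\}$. If the first equals $1$, the follower takes all the actions leading to $v$, so the second equals $1$ as well. Hence $u_t(\pi)\le\mathcal L_t(\pi,\pi_F)$.

Applying Proposition 1 to each tree yields
$$\frac1T\sum_tu_t(\pi)\le\frac1T\sum_t\mathcal L_t(\pi,\pi_F)\le\frac1T\sum_t\varrho_t(\mu^t,\gamma^t)+\mathcal R^T.$$
Since $\rho_t\ge0$, Theorem 1 and Proposition 4 give $\mathbb E\,u_t(\pi^t)\ge\Gamma_J\,\varrho_t(\mu^t,\gamma^t)$. This proves the inequality.

For the rate, there are at most $|\mathbb H|$ pairs $(s,a)$, and each contributes a term in $[-n,1]$ to $\tilde w^t$. There are at most $n|\mathbb H|$ pairs $(s,v)$ with positive flow, and each contributes at most $1$ to $w^t$. Both reward vectors thus have $\ell_1$ norm at most $N$, so all entries of (1) lie in $[-N,N]$. On such vectors, regret matching has average regret at most $2N\sqrt{W/T}$ [19, 2]. There are at most $2N$ learners, which proves Theorem 2.

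For Corollary 1, Proposition 2 gives $\Gamma_J\ge1-1/T$. Let $u^*=\max_{\pi\in\Lambda}\frac1T\sum_tu_t(\pi)\le1$. The average payoff is at least $\Gamma_J(u^*-\mathcal R^T)\ge u^*-1/T-\mathcal R^T$. ∎

## Appendix D. Proof of Theorem 3

We use two known results.

**Label cover** [20, 21]. For every $\delta>0$, there is an integer $Q$ for which the following problem is NP-hard. The input is a bipartite graph $(U,U',E)$ with a map $\psi_e:[Q]\to[Q]$ on each edge. Labelings $A:U\to[Q]$ and $B:U'\to[Q]$ satisfy $e=(u,u')$ if $\psi_e(B(u'))=A(u)$. One must distinguish instances where some labelings satisfy every edge from *negative* instances, where all labelings satisfy at most a fraction $\delta$ of the edges.

**Harris's inequality** [22]. An increasing function and a decreasing function of independent bits have nonpositive covariance.

A **star** of size $M$ is drawn by choosing a center $u\in U$ with probability proportional to its degree, and then $M$ independent uniform edges $e_m=(u,u'_m)$ at $u$. We call $u'_m$ the *question* of $e_m$. In a negative instance, for $m\ne m'$ and any $B,B':U'\to[Q]$,
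$$\Pr\big[\psi_{e_m}(B(u'_m))=\psi_{e_{m'}}(B'(u'_{m'}))\big]\le\delta.\tag{4}$$
To see this, label each $u$ by $\psi_e(B'(u'))$ for a random edge $e=(u,u')$ at $u$. The left side of (4) is the expected fraction of edges satisfied by this labeling together with $B$.

**The game.** A *word* of length $j$ is an element of $[M_1]\times\dots\times[M_j]$. Nature makes the following independent draws.

- For each $j\in[d]$ and each word $x$ of length $j-1$, she draws a star $(e_{xm})_{m\in[M_j]}$ with center $u_x$, and a uniform function $\chi_x:[Q]\to[M_j]$.
- She draws a final star $(e^*_1,\dots,e^*_k)$ with center $u^*$, and a uniform index $\iota\in[k]$.

The signal $c$ consists of everything except $\iota$. The leader sees only $c$ and her own earlier moves. The follower remembers all his observations and actions.

For $j=1,\dots,d$, the leader chooses $m_j\in[M_j]$. The follower then sees $m_j$ and the question of $e_{m_1\cdots m_j}$, and answers $b_j\in[Q]$. After these turns, he sees the question of $e^*_\iota$ and answers $b^*\in[Q]$. Last, the leader names $q^*\in[Q]$. The reward is $1$ if
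$$\chi_{m_1\cdots m_{j-1}}\big(\psi_{e_{m_1\cdots m_j}}(b_j)\big)=m_j\quad\text{for all }j\in[d]\tag{5}$$
and $\psi_{e^*_\iota}(b^*)=q^*$. Otherwise it is $0$.

This game has parameters $(M_1,\dots,M_d,1)$ and $k$. Its size is polynomial in $|E|$, since all other quantities are constants.

**Satisfiable instances.** Let $A$ and $B$ satisfy every edge. The follower answers according to $B$. After the word $x$, the leader chooses $\chi_x(A(u_x))$, and at the end she names $A(u^*)$. This implementable policy always wins.

**Negative instances.** Fix a $J$-hinted policy. For each of its policies $l\in[J]$, the follower's answers along any word depend on the stars but not on the functions $\chi_x$. Let $q_l(xm)$ be the image under $\psi_{e_{xm}}$ of his answer after the word $xm$. For $x$ of length $d$, let $q_l(x;\iota)$ be the image of his final answer under $\psi_{e^*_\iota}$.

Call the stars *good* if both of the following conditions hold:

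- (i) $q_l(xm)\ne q_{l'}(xm')$ for all $x$ of length less than $d$, all $l,l'$ and all $m\ne m'$;
- (ii) $q_l(x;\iota)\ne q_l(x;\iota')$ for all $x$ of length $d$, all $l$ and all $\iota\ne\iota'$.

Each of these inequalities compares two edges of one star. Given all the other stars, each of the two answers is a fixed function of its own question. By (4), the inequality fails with probability at most $\delta$. The number of inequalities depends only on $M_1,\dots,M_d,k,J$. We choose $\delta$ so that the stars are good with probability at least $1-\varepsilon$.

Fix good stars. By (i), for each $x$, a label $q$ of the form $q_l(xm)$ determines $m$. Attach to the pair $(x,q)$ the bit $\mathbf 1[\chi_x(q)=m]$. These bits are independent, and have mean $1/M_j$ when $x$ has length $j-1$.

Let $Y_l$ be the indicator that some word of length $d$ passes all the tests (5) when the follower uses policy $l$. It is an increasing function of the bits. For fixed $l$, distinct words $xm$ use distinct bits. Hence the probability $\beta_j$ that a given word of length $j$ has a continuation passing all the remaining tests satisfies
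$$\beta_d=1,\qquad\beta_{j-1}=1-\Big(1-\frac{\beta_j}{M_j}\Big)^{M_j}.$$
It follows that $\mathbb E\,Y_l=\alpha$.

Given $c$, the leader's moves under policy $l$ do not depend on $\iota$. By (ii), this policy wins for at most one value of $\iota$, and it wins for none if $Y_l=0$. Whatever the hint map, the probability of winning given $c$ is therefore at most
$$\frac1k\min\Big\{k,\sum_lY_l\Big\}.$$

Replace the variables $Y_l$, one at a time, by fresh independent bits of mean $\alpha$. At step $l$, let $Z$ be the sum of the other $J-1$ terms. Then
$$\min\{k,Z+Y_l\}=\min\{k,Z\}+Y_l\,\mathbf 1[Z<k].$$
Harris's inequality gives $\mathbb E\big[Y_l\mathbf 1[Z<k]\big]\le\alpha\Pr[Z<k]$, so no replacement lowers the expectation. After all the replacements, the sum has law $\mathrm{Bin}(J,\alpha)$. The winning probability given good stars is thus at most $\Gamma_J$, and the overall payoff is at most $\Gamma_J+\varepsilon$.

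**Learners.** Apply the reduction with $\varepsilon/4$, and suppose that a learner as in the statement exists. On a satisfiable instance, polynomially many rounds give an expected average payoff of at least $\Gamma_J+\varepsilon/2$. Payoffs lie in $[0,1]$, so with probability at least $\varepsilon/4$ some policy played earns more than $\Gamma_J+\varepsilon/4$. This can be checked in polynomial time, and it never happens on a negative instance. Independent repetition gives NP = RP. ∎
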